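\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Wideband hypothesis testing and the energy threshold of quantum illumination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relative entropy that governs quantum illumination diverges when a fixed signal energy is spread over more and more modes. We ask what a fixed energy can then achieve. We consider finitely many targets, with known complex reflection amplitudes, in a common thermal background. We allow every adaptive protocol, with an ideal quantum memory and an unlimited number of modes, and constrain only the mean number of transmitted photons. Our main result characterizes the achievable outcome probabilities and energies exactly, by a chain of matrix identities whose size is the number of targets. For detecting a target of reflectivity $\eta$ and known phase in a background of $N_B$ photons per mode, we obtain the whole optimal trade-off between false alarms and misses at every mean energy $E\geq1$. Both errors can be made to vanish if and only if $E\geq(1+\sqrt{1-\tau})/\tau$, where $\tau=\eta/(N_B+1)$. Above this threshold, and for $N_B>0$, the least error with $M$ modes lies between constant multiples of $M^{-\tau E}$ and $M^{2-\tau E}$. We also find the exact cost of certifying that none of a finite set of targets is present, and show that no finite energy suffices when the phase is uniformly random.
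\end{abstract}

\maketitle

\textit{Introduction}---A detector that works against thermal noise usually pays for reliability with energy. Each signal photon supplies a bounded amount of evidence, so the energy must grow without bound as the errors tend to zero. Sequential testing \cite{Wald45} reduces the constant in this relation and leaves its form unchanged.

Quantum illumination \cite{L08,Tan08} uses a signal entangled with a stored idler to decide whether a target of reflectivity $\eta$ is present in a background of $N_B$ photons per mode. Wilde, Tomamichel, Lloyd, and Berta \cite{WTLB17} studied the miss probability $\beta$ at a fixed false-alarm probability $\varepsilon$. They computed the relative entropy $D$ and the relative entropy variance $V$ for a two-mode squeezed vacuum with $N_S$ signal photons, which determine $\beta$ to second order in the number $M$ of modes at fixed $N_S$.

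Their formulas behave strangely if we fix the total energy $E=MN_S$ instead. For a bright background and $N_S\ll1$, they give
\begin{equation}
MD\approx\frac{\eta E}{N_B}\ln\frac{M}{E},\qquad MV\approx\frac{\eta E}{N_B}\ln^2\frac{M}{E}.
\end{equation}
The total relative entropy diverges with $M$, which suggests that bandwidth can replace energy. However, the standard deviation diverges at the same rate, so the second-order expansion does not settle the matter. This raises the question that we answer here: which error probabilities can a given number of photons achieve when modes are free?

In this paper, we solve this problem for any finite set of reflection amplitudes in a common thermal background. We allow all adaptive protocols with an ideal memory, and we constrain the mean energy under each hypothesis. For quantum illumination with a known phase and $E\geq1$, the answer is that a pair with $\varepsilon+\beta\leq1$ can be approached if and only if
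\begin{equation}\label{eq:roc}
\sqrt{\varepsilon(1-\beta)}+\sqrt{\beta(1-\varepsilon)}\geq1-\frac{E}{E_*},
\end{equation}
where
\begin{equation}\label{eq:threshold}
E_*\equiv\frac{1+\sqrt{1-\tau}}{\tau},\qquad\tau\equiv\frac{\eta}{N_B+1}.
\end{equation}
Thus quantum illumination has a sharp energy threshold. For a weak target, both errors can be made to vanish once the signal-to-noise ratio $\tau E$ reaches approximately two. We also bound the number of modes that this requires, and determine the cost of uncertainty about the target. We state the results first and give the proofs in the appendices.

\textit{Related work}---Nair and Gu \cite{NG20} proved that nonadaptive transmitters obey $\varepsilon+\beta\geq(1-\tau)^E/2$, and asked whether adaptivity helps. We use their reduction to pure loss in our converse. Wideband squeezed light is known to reduce detection to the discrimination of coherent states \cite{ZZS17,SZZ22}. High-dimensional single-photon Bell states similarly suppress the background \cite{L08,PHE24,Sh24}, and our elementary probe is a superposition of such a state with the vacuum.

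Sequential quantum illumination was studied in \cite{RZSD23}, and pure states can be distinguished perfectly with a finite mean number of copies \cite{MV21}. Pannu, Helmy, and El Gamal \cite{PHE23} combined Bell states with a sequential rule to make target finding error free at finite energy. The possibility of a finite cost is therefore not our contribution. What we add is its exact value over all protocols, together with the full achievable region.

The closest converse is that of Mitchison, Massar, and Pironio \cite{MMP02}. They bounded the mean number of photons absorbed in distinguishing two transparencies without noise, and approached their bound for real transparencies and equal priors. The necessity of \eqref{eq:roc} is an overlap bound of their kind, and at $N_B=0$ our two-target results partly recover theirs. Our theorem covers thermal noise, complex amplitudes, unequal budgets, and any finite number of hypotheses. The Gram-matrix method comes from query complexity \cite{BSS03}, in particular from the characterization of expected cost for unitary oracles by Belovs and Yolcu \cite{BY23}. Lost photons make our problem nonunitary, and this is why a chain of identities replaces their single identity.

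\textit{Thermal targets and adaptive protocols}---There are $K$ hypotheses. Under hypothesis $i$, each signal mode passes through the channel $\mathcal{N}_i$ given by
\begin{equation}
\hat a_R=\kappa_i\hat a_S+\sqrt{1-|\kappa_i|^2}\,\hat a_B ,
\end{equation}
where $\kappa_i\in\mathbb{C}$ and $|\kappa_i|<1$. As in \cite{Tan08,WTLB17}, the bath is thermal with mean photon number $N_B/(1-|\kappa_i|^2)$, for some $N_B\geq0$. A vacuum signal therefore returns as the same thermal state $\theta$ under every hypothesis. We set
\begin{equation}
G\equiv N_B+1,\quad z_i\equiv\kappa_i/\sqrt{G},\quad s_i\equiv\sqrt{1-|z_i|^2}.
\end{equation}
Then $\mathcal{N}_i$ is a pure-loss channel of amplitude $z_i$ followed by a quantum-limited amplifier of gain $G$ \cite{NG20}.

A \emph{protocol} sends $M$ signal modes, one after another. Before each use it applies an arbitrary channel to the previous return and a memory with a separable Hilbert space. It ends with a measurement whose outcome $x$ lies in a finite set. Its \emph{energy} under hypothesis $i$ is the sum of the mean photon numbers of the $M$ signal modes. This includes nonadaptive entangled transmitters. It also includes sequential tests, which stop by sending vacuum.

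Let $p(x|i)$ be conditional probabilities and let $E_i<\infty$. We call $(p,E)$ \emph{achievable} if there is a sequence of protocols, with no bound on $M$, whose outcome probabilities converge to $p$ and whose energies have limit superior at most $E_i$ for each $i$. The term \emph{error free} refers to this limit.

Let $\circ$ denote the entrywise product of matrices, and let $J$ be the all-ones matrix. We define $K\times K$ matrices by
\begin{equation}
Z_{ij}\equiv\bar z_iz_j,\qquad C\equiv J-Z,\qquad S_{ij}\equiv s_is_j .
\end{equation}

\textit{The achievable region}---Our main result is as follows.

\begin{theorem}\label{th:main}
The pair $(p,E)$ is achievable if and only if there are positive semidefinite $K\times K$ matrices $X_b$ and $P_{x,b}$, for $b=0,1,\ldots$, such that
\begin{equation}\label{eq:chain}
C\circ X_b+\sum_xP_{x,b}=A_b\equiv
\begin{cases}J,&b=0,\\ S\circ X_{b-1},&b\geq1,\end{cases}
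\end{equation}
and, for all $i$ and $x$,
\begin{equation}\label{eq:marginals}
\sum_b(P_{x,b})_{ii}=p(x|i),\qquad\sum_b(X_b)_{ii}\leq E_i .
\end{equation}
\end{theorem}

The index $b$ counts lost photons. The matrix $A_b$ is the Gram matrix with which the protocol enters the stage in which $b$ photons have been lost. In that stage it transmits $X_b$ and answers $x$ with weight $P_{x,b}$. The background enters only through the rescaling $\kappa_i\to\kappa_i/\sqrt{G}$. Hence, with unlimited bandwidth, thermal noise is exactly equivalent to extra loss.

Appendix~\ref{app:converse} proves necessity with a generating function for the number of lost photons. Appendix~\ref{app:probe} shows that one photon spread over many modes simulates a noiseless probe whose loss is announced. Appendix~\ref{app:direct} uses these probes to realize any solution of \eqref{eq:chain}.

For two hypotheses and no errors, we can solve the chain completely (Appendix~\ref{app:two}).

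\begin{theorem}\label{th:two}
Let $\kappa_0\neq\kappa_1$, and define $r\equiv s_0s_1/|1-\bar z_0z_1|$ and
\begin{equation}
f(\lambda)\equiv\sum_{n\geq1}\med\{r^{2n},\lambda r^n,1\},
\end{equation}
where $\med$ is the median. Error-free discrimination is achievable with energies $(E_0,E_1)$ if and only if, for some $\lambda>0$,
\begin{equation}
s_0^2E_0\geq f(\lambda)\quad\text{and}\quad s_1^2E_1\geq f(1/\lambda).
\end{equation}
\end{theorem}

For $r\leq\lambda\leq1/r$, we have $f(\lambda)=\lambda r/(1-r)$, so this part of the boundary is a hyperbola. For example, reading a binary phase $z_{0,1}=\pm\sqrt{\tau}$ without error, at equal energies, costs exactly $1/(2\tau)$ photons.

\textit{Application to quantum illumination}---Now let $\kappa_0=0$ (target absent) and $\kappa_1=\sqrt\eta$ (target present), with $0<\eta<1$. Then $r=\sqrt{1-\tau}$ and $E_*=1/(1-r)$. The next theorem is proved in Appendix~\ref{app:roc}.

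\begin{theorem}\label{th:roc}
Let $E\geq1$ and $\varepsilon+\beta\leq1$. False-alarm probability $\varepsilon$ and miss probability $\beta$ are achievable with $E_0=E_1=E$ if and only if \eqref{eq:roc} holds. In particular, error-free detection is achievable if and only if $E\geq E_*$.
\end{theorem}

In the asymmetric setting of \cite{WTLB17}, the miss probability can therefore be driven to zero exactly when $E\geq(1-\sqrt\varepsilon)E_*$, provided that this number is at least one. For $\eta=0.01$ and $N_B=20$, we find $E_*\approx4199.5$. Allowing $\varepsilon=0.01$ saves one tenth of this energy.

Theorem~\ref{th:roc} shows that squeezed light, used sequentially, comes within one photon of the threshold. To see this, spread an energy $E'$ over $m$ two-mode squeezed vacua and heterodyne the returns, as in \cite{SZZ22}. A passive transformation collects the conditional displacements of the idlers in one mode. As $m\to\infty$, this mode tends to the vacuum if the target is absent, and to a coherent state of mean photon number $\tau E'$ if it is present. Unambiguous discrimination \cite{P88} succeeds with probability $1-e^{-\tau E'/2}$. Repetition until success costs $E'/(1-e^{-\tau E'/2})$, which tends to $2/\tau$ as $E'\to0$. The excess over the optimum is $2/\tau-E_*=1/(1+r)<1$.

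Without an idler there is no threshold when $N_B>0$. Consider a protocol that sends blocks of modes in arbitrary states, keeps no quantum system, and measures each block before choosing the next. The classical chain rule and \cite[Theorem~2]{DB18} give
\begin{equation}
(1-\beta)\ln(1/\varepsilon)\leq\eta E_1\ln(1+1/N_B)+\ln2 .
\end{equation}

We next ask how many modes are needed. Let $p_M(E)$ be the infimum of $\max\{\varepsilon,\beta\}$ over protocols with $M$ modes and energy at most $E$ under both hypotheses.

\begin{theorem}\label{th:modes}
Let $N_B>0$, $E>E_*$, and $k\equiv\lceil\tau(E-E_*)\rceil$. There are constants $c,c'>0$, depending on $\eta$, $N_B$, and $E$, such that for all $M\geq1$,
\begin{equation}
c\,M^{-\tau E}\leq p_M(E)\leq c'M^{-k}.
\end{equation}
\end{theorem}

Since $k>\tau E-2$, the decay is polynomial and its order is determined to within two. The proof is in Appendix~\ref{app:modes}.

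Finally, we consider a target whose amplitude is uncertain. A returning photon certifies presence whatever the amplitude is. Certifying absence is harder, because it requires destructive interference for every possible target at once. Appendix~\ref{app:uncertain} gives its exact cost.

\begin{theorem}\label{th:uncertain}
Let $\kappa_0=0$, and suppose that the protocol only has to answer ``absent'' or ``present.''

(a) Let the target have one of the distinct nonzero amplitudes $\kappa_1,\ldots,\kappa_L$. The infimum of $E_0$ for which error-free detection is achievable, with some finite $E_1,\ldots,E_L$, equals
\begin{equation}\label{eq:bergman}
\sum_{n\geq1}\mathbf{1}^TQ_n^{-1}\mathbf{1},\qquad(Q_n)_{ij}\equiv\frac{1}{(1-\bar z_iz_j)^n},
\end{equation}
where $1\leq i,j\leq L$ and $\mathbf{1}$ is the all-ones vector.

(b) Let the target have amplitude $\sqrt\eta\,e^{i\phi}$, with $\phi$ uniformly random and the same for all modes. Every protocol with false-alarm probability $\varepsilon<1$, and energy $E_0$ when the target is absent, has average miss probability
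\begin{equation}\label{eq:phase}
\bar\beta\geq(1-\varepsilon)(1-\tau)^{E_0/(1-\varepsilon)}.
\end{equation}
Equality is approached as $M\to\infty$ whenever $E_0/(1-\varepsilon)$ is an integer.
\end{theorem}

For one possible target, \eqref{eq:bergman} equals $(1-\tau)/\tau$. For $L$ equally spaced phases at reflectivity $\eta$, the matrices $Q_n$ are circulant, and \eqref{eq:bergman} becomes
\begin{equation}
\sum_{n\geq1}\Bigg[\sum_{l\geq0}\binom{n-1+Ll}{n-1}\tau^{Ll}\Bigg]^{-1}.
\end{equation}
This diverges as $L\to\infty$, in agreement with part (b).

Part (b) also applies at fixed brightness, $E_0=MN_S$. As $\varepsilon\to0$, it bounds the miss exponent per mode by $-N_S\ln(1-\tau)$. For $N_B>0$, this is smaller than the exponent $\eta N_S\ln(1+1/N_B)$ of a coherent state with known phase. Thus no protocol retains the logarithmic gain of \cite{WTLB17} when the phase is uniformly random. Shiraiwa and Kukita \cite{SK26} recently found a loss of advantage under an unknown phase for independent and identical measurements at low reflectivity. The bound \eqref{eq:phase} holds for collective and adaptive protocols at every reflectivity.

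\textit{Discussion}---We have characterized what adaptive protocols can learn about one reflection amplitude, drawn from a finite set, at a given mean energy and with unlimited bandwidth. For quantum illumination, the divergence of the relative entropy turns into a threshold in energy. Our constructions assume an ideal memory, and they use a random number of photons, so it matters that the constraint is on the mean. We have not found the exact power of $M$ in Theorem~\ref{th:modes}. It would also be interesting to extend Theorem~\ref{th:main} to targets that change the background, or that act differently on different modes.

\appendix\onecolumngrid

\section{Necessity of the matrix identities}\label{app:converse}

Here we prove the ``only if'' part of Theorem~\ref{th:main}. Throughout the appendices we use the Schur product theorem: the entrywise product of positive semidefinite matrices is positive semidefinite.

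Fix a protocol with finite energies. The amplifier does not depend on the hypothesis, so we absorb it into the operations of the protocol. We purify the initial state and dilate all of these operations to isometries. We also dilate each pure-loss channel, using a fresh environment mode:
\begin{equation}\label{eq:dilation}
U_i|n\rangle=\sum_{l=0}^n\binom nl^{1/2}z_i^{n-l}s_i^l\,|n-l\rangle|l\rangle .
\end{equation}
Let $|\Psi_i\rangle$ be the global state at some point of the protocol, and let $\hat b$ be the total photon number in these environment modes. For $t\in[0,1]$, define
\begin{equation}
\Gamma(t)_{ij}\equiv\langle\Psi_i|t^{\hat b}|\Psi_j\rangle .
\end{equation}
Initially $\Gamma(t)=J$. The operations of the protocol leave $\Gamma(t)$ unchanged, because they do not act on the environment modes.

Consider one use of the channel. Let $\Pi_n$ project the signal onto $|n\rangle$, and set $\Gamma_n(t)_{ij}\equiv\langle\Psi_i|\Pi_nt^{\hat b}|\Psi_j\rangle$ just before this use. Each $\Gamma_n(t)$ is a power series with positive semidefinite coefficients. With $\hat l$ the photon number of the new environment mode, the binomial theorem gives
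\begin{equation}
U_i^\dagger t^{\hat l}U_j=\sum_nq(t)_{ij}^n\,\Pi_n,\qquad q(t)\equiv Z+tS .
\end{equation}
The use therefore changes $\Gamma=\sum_n\Gamma_n$ to
\begin{equation}
\sum_nq^{\circ n}\circ\Gamma_n=\Gamma-(C-tS)\circ Y(t),\qquad Y(t)\equiv\sum_n\sum_{k=0}^{n-1}q(t)^{\circ k}\circ\Gamma_n(t).
\end{equation}
The coefficients of the power series $Y(t)$ are positive semidefinite. Since $q(1)_{ii}=1$, the entry $Y(1)_{ii}=\sum_nn\,\Gamma_n(1)_{ii}$ is the mean photon number of this signal mode under hypothesis $i$. It is finite, so all of the series converge absolutely on $[0,1]$.

Let $X(t)=\sum_bX_bt^b$ be the sum of $Y(t)$ over the $M$ uses. If $\{\Lambda_x\}$ is the final measurement, define $\sum_b(P_{x,b})_{ij}t^b\equiv\langle\Psi_i|\Lambda_xt^{\hat b}|\Psi_j\rangle$ at the end of the protocol. These coefficients are also positive semidefinite, and
\begin{equation}
\sum_{x,b}P_{x,b}\,t^b=J-(C-tS)\circ X(t).
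\end{equation}
Comparing coefficients gives \eqref{eq:chain}. Setting $t=1$ gives \eqref{eq:marginals} for the probabilities and energies of this protocol.

It remains to pass to a limit of protocols. We have $C_{ii}=S_{ii}=s_i^2$, so the diagonal of \eqref{eq:chain} telescopes:
\begin{equation}\label{eq:telescope}
s_i^2(X_b)_{ii}=1-\sum_{b'\leq b}\sum_x(P_{x,b'})_{ii}.
\end{equation}
Thus $(X_b)_{ii}$ is nonincreasing in $b$, and any solution with energies at most $E_i$ satisfies
\begin{equation}\label{eq:tail}
\sum_{b'>b}\sum_x(P_{x,b'})_{ii}=s_i^2(X_b)_{ii}\leq\frac{E_i}{b+1}.
\end{equation}
Along a sequence of protocols, all of the matrices are bounded by \eqref{eq:telescope}. We choose a subsequence on which each of them converges. The limits satisfy \eqref{eq:chain}. The energy condition follows from Fatou's lemma, and the probability condition follows from the uniform tail bound \eqref{eq:tail}. \qed

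\section{A noiseless probe from many noisy modes}\label{app:probe}

We drop the index $i$ in this appendix. An \emph{ideal probe} is the instrument on a qubit with two outcomes: ``kept,'' with Kraus operator $\diag(1,z)$, and ``lost,'' with Kraus operator $s\langle1|$. Its energy is the population of $|1\rangle$.

\begin{lemma}\label{lem:probe}
For each $m\geq1$, there is an encoding of a qubit into $m$ signal modes and an idler, and there is a decoding, both independent of $\kappa$, with the following properties. For a qubit state $\omega$, the signal energy is $\omega_{11}$, and the resulting instrument is
\begin{equation}\label{eq:noisy}
\text{kept: }\ \omega\mapsto\mathbb{E}\big[\diag(1,\xi z)\,\omega\,\diag(1,\xi\bar z)\big]+\nu s^2\omega_{11}|1\rangle\langle1|,\qquad\text{lost: }\ \omega\mapsto(1-\nu)s^2\omega_{11}.
\end{equation}
Here $\nu\equiv N_B/(Gm)$, and $\xi\geq0$ is a random variable with $\mathbb{E}\xi^2=1$ and $\mathbb{E}(\xi-1)^2\leq\nu$.
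\end{lemma}

\begin{proof}
The isometry $U$ of the amplifier satisfies $U|1\rangle=G^{-1/2}\hat a^\dagger U|0\rangle$. Composing it with the pure-loss channel gives
\begin{equation}
\mathcal{N}(|0\rangle\langle0|)=\theta,\qquad\mathcal{N}(|1\rangle\langle0|)=\frac{z}{\sqrt G}\,\hat a^\dagger\theta,\qquad\mathcal{N}(|1\rangle\langle1|)=\frac{|z|^2}{G}\,\hat a^\dagger\theta\hat a+s^2\theta .
\end{equation}
Take an idler with basis $|0\rangle_I,\ldots,|m\rangle_I$, and encode
\begin{equation}
|0\rangle\mapsto|\mathrm{vac}\rangle|0\rangle_I,\qquad|1\rangle\mapsto\frac{1}{\sqrt m}\sum_{k=1}^m\hat a_k^\dagger|\mathrm{vac}\rangle|k\rangle_I .
\end{equation}
Let $\Theta\equiv\theta^{\otimes m}$, let $\hat N$ be the total photon number of the returns, and let $I_m$ be the projector onto the idler states with $k\geq1$. Define maps from the returns to the returns and idler by $W_0\equiv I\otimes|0\rangle_I$ and $R\equiv\sum_k\hat a_k^\dagger\otimes|k\rangle_I$. The output state is
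\begin{equation}\label{eq:output}
\omega_{00}W_0\Theta W_0^\dagger+\Big(\frac{\omega_{10}z}{\sqrt{Gm}}R\Theta W_0^\dagger+\text{h.c.}\Big)+\frac{\omega_{11}|z|^2}{Gm}R\Theta R^\dagger+\omega_{11}s^2\,\Theta\otimes\frac{I_m}{m}.
\end{equation}
Since $R^\dagger R=\hat N+m$, the map $W_1\equiv R(\hat N+m)^{-1/2}$ is an isometry. Its range is orthogonal to that of $W_0$. On these two ranges, the decoder reports ``kept,'' maps $W_j|\varphi\rangle\mapsto|\varphi\rangle|j\rangle$, and discards $|\varphi\rangle$. On their orthogonal complement it reports ``lost.''

The operators $\hat N$ and $\Theta$ commute. Hence all but the last term of \eqref{eq:output} produce the expectation in \eqref{eq:noisy}, with $\xi^2=(\hat N+m)/(Gm)$ distributed according to $\Theta$. The mean and variance of $\hat N$ are $mN_B$ and $mN_BG$. Thus $\mathbb{E}\xi^2=1$ and $\mathbb{E}(\xi-1)^2\leq\mathbb{E}(\xi^2-1)^2=\nu$.

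The last term of \eqref{eq:output} is decoded as $|1\rangle$ or reported lost. Using $\hat a_k\Theta=(N_B/G)\Theta\hat a_k$, we find that the fraction decoded as $|1\rangle$ is
\begin{equation}
\frac1m\Tr\Big\{(\hat N+m)^{-1}\sum_k\hat a_k\Theta\hat a_k^\dagger\Big\}=\frac{N_B}{Gm}=\nu .
\end{equation}
This gives the remaining terms of \eqref{eq:noisy}.
\end{proof}

\section{Sufficiency of the matrix identities}\label{app:direct}

Here we prove the ``if'' part of Theorem~\ref{th:main}. We first build a protocol from finitely many ideal probes, with an additional outcome ``abort.''

A \emph{branch} is a history of classical outcomes. In a branch, the memory is in an unnormalized pure state $|\psi_i\rangle$ under hypothesis $i$, with Gram matrix $\Gamma_{ij}=\langle\psi_i|\psi_j\rangle$. Two families of vectors with the same Gram matrix are related by an isometry, which we extend arbitrarily to the whole finite-dimensional memory. This allows two operations.

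\emph{Probing.} Let $0\leq Y\leq\Gamma$. Map $|\psi_i\rangle$ to $|v_i\rangle|0\rangle+|u_i\rangle|1\rangle$, where the $|u_i\rangle$ have Gram matrix $Y$ and the $|v_i\rangle$ have Gram matrix $\Gamma-Y$. Apply an ideal probe to the qubit. This costs energy $Y_{ii}$. The kept branch has Gram matrix $\Gamma-C\circ Y$, and the lost branch has Gram matrix $S\circ Y$.

\emph{Answering.} Let $P_x\geq0$ and $\sum_xP_x\leq\Gamma$. Map the $|\psi_i\rangle$ to a direct sum of families with Gram matrices $P_x$ and $\Gamma-\sum_xP_x$, and measure the summand. This gives the answer $x$ with probability $(P_x)_{ii}$, and we abort otherwise.

Fix a solution of \eqref{eq:chain} and \eqref{eq:marginals}. Let $\delta\in(0,1)$ and $\gamma\equiv(1-\delta)^K$. Stage $b$ starts from a branch whose Gram matrix is a multiple of $A_b$. Everything scales linearly, so we describe the stage when the multiple is one. Write $A\equiv A_b$, $X\equiv X_b$, and $P\equiv\sum_xP_{x,b}$, so that $C\circ X=A-P$.

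We would like to transmit $X$ in many small portions. However, $A$ may be singular, in which case no positive multiple of $X$ need lie below it. We therefore begin with $K-1$ weak probes. Each takes $Y$ to be $\delta$ times the current Gram matrix, and we abort on a loss. Each maps $\Gamma$ to $(1-\delta)\Gamma+\delta Z\circ\Gamma$. Their total energy is at most $K\delta$, since $A_{ii}\leq1$ by \eqref{eq:telescope}. They leave the Gram matrix
\begin{equation}\label{eq:Aprime}
A'=\sum_{k=0}^{K-1}\binom{K-1}{k}\delta^k(1-\delta)^{K-1-k}\,Z^{\circ k}\circ A .
\end{equation}

We claim that $cX\leq A'$ for some $c>0$. Let $\Delta\equiv\diag(z_i)$, so that $Z^{\circ k}\circ A=(\Delta^\dagger)^kA\Delta^k$. Iterating $X\leq A+Z\circ X$ and using $|z_i|<1$ gives
\begin{equation}
X\leq\sum_{k\geq0}(\Delta^\dagger)^kA\Delta^k .
\end{equation}
If $A'v=0$, then $A\Delta^kv=0$ for all $k<K$. By the Cayley--Hamilton theorem this holds for all $k$, and so $Xv=0$. Thus $\ker A'\subseteq\ker X$, which proves the claim.

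The $k=0$ term of \eqref{eq:Aprime} shows that $(1-\delta)A'\geq\gamma A$. Therefore, for $0\leq\lambda\leq\gamma$,
\begin{equation}\label{eq:room}
A'-\lambda\,C\circ X=A'-\lambda A+\lambda P\geq\delta cX+\lambda P .
\end{equation}
Choose an integer $n\geq1/(\delta c)$. Probe with $Y=\gamma X/n$ up to $n$ times, stopping at the first loss. By \eqref{eq:room}, every one of these probes is allowed. Each lost branch has Gram matrix $(\gamma/n)A_{b+1}$, and we start stage $b+1$ from it. If there is no loss, the final Gram matrix is at least $\gamma P$, and we answer using the matrices $\gamma P_{x,b}$.

We start from $A_0=J$ and abort on reaching stage $B$. The multiples with which stage $b$ is entered add up to $\gamma^b$. Hence the answer $x$ has probability
\begin{equation}\label{eq:ideal}
\sum_{b<B}\gamma^{b+1}(P_{x,b})_{ii}\leq p(x|i),
\end{equation}
and the energy is at most $E_i+BK\delta$. Taking $\delta=B^{-2}$ and $B\to\infty$, the probabilities tend to $p(x|i)$ and the excess energy tends to zero.

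For each $B$, the number of probes in any history is bounded by some $T$. Replace every ideal probe by the $m$-mode probe of Lemma~\ref{lem:probe}. As $m\to\infty$, the instrument \eqref{eq:noisy} converges to the ideal one, so the probabilities and energies converge to their ideal values. Assigning an arbitrary answer to an abort completes the proof. \qed

\section{Error-free discrimination of two targets}\label{app:two}

Here we prove Theorem~\ref{th:two}. Note that $0<r<1$, because $|1-\bar z_0z_1|^2-s_0^2s_1^2=|z_0-z_1|^2$.

There are no errors exactly when each $P_{x,b}$ is supported on its $(x,x)$ entry. Thus \eqref{eq:chain} says that $A_b-C\circ X_b$ is diagonal and nonnegative. Its off-diagonal entry forces $(X_b)_{01}=(s_0s_1)^b/C_{01}^{b+1}$. Put $u_n\equiv s_0^2(X_{n-1})_{00}$ and $v_n\equiv s_1^2(X_{n-1})_{11}$. The remaining conditions of Theorem~\ref{th:main} are
\begin{equation}\label{eq:uv}
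1\geq u_1\geq u_2\geq\cdots\geq0,\quad1\geq v_1\geq v_2\geq\cdots\geq0,\quad u_nv_n\geq r^{2n},\quad\sum_nu_n\leq s_0^2E_0,\quad\sum_nv_n\leq s_1^2E_1 .
\end{equation}
The probabilities then sum to one by \eqref{eq:telescope}.

For $\lambda>0$, minimize $u/\lambda+\lambda v$ over $u,v\in[0,1]$ with $uv\geq r^{2n}$. The minimum is attained at
\begin{equation}
u=\med\{r^{2n},\lambda r^n,1\},\qquad v=r^{2n}/u=\med\{r^{2n},r^n/\lambda,1\}.
\end{equation}
Both expressions are nonincreasing in $n$, and they sum to $f(\lambda)$ and $f(1/\lambda)$. This proves sufficiency. It also shows that every solution of \eqref{eq:uv} obeys
\begin{equation}\label{eq:support}
\frac1\lambda\sum_nu_n+\lambda\sum_nv_n\geq\frac{f(\lambda)}{\lambda}+\lambda f(1/\lambda)\qquad\text{for all }\lambda>0 .
\end{equation}

The function $f$ is continuous. It tends to $r^2/(1-r^2)$ as $\lambda\to0$ and to infinity as $\lambda\to\infty$. Any solution of \eqref{eq:uv} has $u_n\geq r^{2n}/v_n$ and $v_n\to0$, so that $\sum_nu_n>r^2/(1-r^2)$. We can therefore choose $\lambda$ with $f(\lambda)=\sum_nu_n$. Then \eqref{eq:support} gives $\sum_nv_n\geq f(1/\lambda)$, which proves necessity. \qed

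\section{The optimal error trade-off for quantum illumination}\label{app:roc}

Here we prove Theorem~\ref{th:roc}. Let $F(\varepsilon,\beta)$ denote the left side of \eqref{eq:roc}. In this case,
\begin{equation}
C=\begin{bmatrix}1&1\\1&r^2\end{bmatrix},\qquad S=\begin{bmatrix}1&r\\r&r^2\end{bmatrix},\qquad C-S=\frac{1}{E_*}\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation}

For necessity, sum \eqref{eq:chain} over $b$, writing $X\equiv\sum_bX_b$ and $P_x\equiv\sum_bP_{x,b}$. The off-diagonal entry is
\begin{equation}
(P_0)_{01}+(P_1)_{01}+X_{01}/E_*=1 .
\end{equation}
Positivity gives $|(P_0)_{01}|\leq\sqrt{\beta(1-\varepsilon)}$, $|(P_1)_{01}|\leq\sqrt{\varepsilon(1-\beta)}$, and $|X_{01}|\leq E$. This proves \eqref{eq:roc}.

For sufficiency, first suppose that $1\leq E\leq E_*$ and that \eqref{eq:roc} is an equality. Then $F\leq r<1$, which implies $\varepsilon+\beta<1$. The vectors
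\begin{equation}
u\equiv(\sqrt{1-\varepsilon},\sqrt\beta)^T,\qquad v\equiv(\sqrt\varepsilon,\sqrt{1-\beta})^T
\end{equation}
are therefore linearly independent, and
\begin{equation}\label{eq:target}
uu^T+vv^T=J-E(C-S).
\end{equation}
On real symmetric matrices, define the linear functional
\begin{equation}
\ell(Y)\equiv hY_{01}-\sqrt{\beta(1-\beta)}\,Y_{00}-\sqrt{\varepsilon(1-\varepsilon)}\,Y_{11},\qquad h\equiv\sqrt{(1-\varepsilon)(1-\beta)}+\sqrt{\varepsilon\beta}>0 .
\end{equation}
It vanishes on $uu^T$ and $vv^T$, so these matrices span its kernel. Consequently, a positive semidefinite $Y$ with $\ell(Y)=0$ is a nonnegative combination of $uu^T$ and $vv^T$.

We next check that
\begin{equation}
\ell(S)=\big(r\sqrt{1-\varepsilon}-\sqrt\beta\big)\big(\sqrt{1-\beta}-r\sqrt\varepsilon\big)\geq0 .
\end{equation}
The second factor is nonnegative because $1-\beta>\varepsilon$. For the first factor we use $r\geq F$, which is where the assumption $E\geq1$ enters. Together with $(1-\varepsilon)(1-\beta)\geq\varepsilon\beta$, it gives
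\begin{equation}
r\sqrt{1-\varepsilon}\geq F\sqrt{1-\varepsilon}\geq\varepsilon\sqrt\beta+(1-\varepsilon)\sqrt\beta=\sqrt\beta .
\end{equation}
Moreover, $\ell(C)-\ell(S)=h/E_*>0$, and \eqref{eq:target} gives $\ell(J)=E[\ell(C)-\ell(S)]$.

Set $w\equiv\ell(J)/\ell(C)$ and $\varrho\equiv\ell(S)/\ell(C)$. The matrices $J-C$ and $S-rC$ are diagonal and nonnegative, so $\ell$ is nonpositive on both. Hence $0\leq w\leq1$ and $0\leq\varrho\leq r$. It follows that
\begin{equation}
J-wC=(1-w)J+w(J-C),\qquad S-\varrho C=(1-\varrho/r)S+(\varrho/r)(S-rC)
\end{equation}
are positive semidefinite. Both lie in the kernel of $\ell$.

Now take $X_b\equiv w\varrho^bJ$, with $\varrho^0=1$. Its energy is $w/(1-\varrho)=E$ under both hypotheses. The matrix $A_b-C\circ X_b$ equals $J-wC$ for $b=0$, and $w\varrho^{b-1}(S-\varrho C)$ for $b\geq1$. We can thus write it as $P_{0,b}+P_{1,b}$, where the two terms are nonnegative multiples of $uu^T$ and $vv^T$, respectively. The sum over $b$ is the right side of \eqref{eq:target}. By linear independence, $\sum_bP_{0,b}=uu^T$ and $\sum_bP_{1,b}=vv^T$. Theorem~\ref{th:main} shows that $(\varepsilon,\beta)$ is achievable.

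In the general case, let $E'\equiv\min\{E,E_*\}$. By continuity, there is a $t\in[0,1]$ with $F(t\varepsilon,t\beta)=1-E'/E_*$, and the pair $(t\varepsilon,t\beta)$ is achievable by the above. If $\varepsilon+\beta>0$, guessing without transmitting achieves $(\varepsilon,\beta)/(\varepsilon+\beta)$. A random choice between these two procedures achieves $(\varepsilon,\beta)$. \qed

\section{Decay of the error with the number of modes}\label{app:modes}

Here we prove Theorem~\ref{th:modes}.

\emph{Lower bound.} Let $d(N)$ be the relative entropy of the target-present output with respect to the target-absent output, for a two-mode squeezed vacuum with $N$ signal photons. We use \cite[Theorem~1]{DB18}: every state $\omega$ of $M$ signal modes and a memory $I$, with signal energy at most $MN$, satisfies
\begin{equation}\label{eq:DB}
D\big(\mathcal{N}_1^{\otimes M}(\omega)\,\big\Vert\,\theta^{\otimes M}\otimes\omega_I\big)\leq Md(N).
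\end{equation}
The extension to adaptive protocols follows the argument for replacer channels in \cite{WBHK20}. Let $\omega$ and $\omega'$ be the states just before a channel use, with the target present and absent, respectively. Then \cite[Chapter~5]{OP93}
\begin{equation}
D\big(\mathcal{N}_1(\omega)\Vert\theta\otimes\omega'_I\big)=D\big(\mathcal{N}_1(\omega)\Vert\theta\otimes\omega_I\big)+D(\omega_I\Vert\omega'_I),
\end{equation}
and the last term is at most $D(\omega\Vert\omega')$. Sum over the uses, and apply \eqref{eq:DB} to the tensor product of the $M$ states $\omega$. Data processing at the final measurement gives
\begin{equation}\label{eq:fano}
(1-\beta)\ln(1/\varepsilon)-\ln2\leq Md(E/M).
\end{equation}

Let $g(x)\equiv(x+1)\ln(x+1)-x\ln x$. The Gaussian relative entropy formula (see \cite{WTLB17}) gives
\begin{equation}
d(N)=g(N_B)+g(N)-g(n_+)-g(n_-)+\eta N\ln(1+1/N_B),
\end{equation}
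where the photon numbers $n_\pm$ of the normal modes satisfy
\begin{equation}
n_+-n_-=N_B+(\eta-1)N,\qquad(n_++n_-+1)^2=[G+(\eta+1)N]^2-4\eta N(N+1).
\end{equation}
As $N\to0$, we have $n_+=N_B+O(N)$ and $n_-=(1-\tau)N+O(N^2)$. Hence $d(N)=\tau N\ln(1/N)+O(N)$. With $p\equiv\max\{\varepsilon,\beta\}$ and $p\ln(1/p)\leq1/e$, inequality \eqref{eq:fano} becomes $\ln(1/p)\leq\tau E\ln M+O(1)$, as required.

\emph{Upper bound.} We first show that if $(E_0,E_1)$ is achievable without error and $\delta>0$, then for large $M$ there are $M$-mode protocols with energies at most $E_i+\delta$ and errors $O(1/M)$.

By \eqref{eq:ideal}, the ideal protocol of Appendix~\ref{app:direct} never gives a wrong answer. It uses at most $T$ probes, and we can make its abort probability and its excess energy as small as we wish. Run it with $m$-mode probes. Histories that contain the term $\nu s^2\omega_{11}|1\rangle\langle1|$ of \eqref{eq:noisy} have total probability at most $T\nu$. For the other histories, condition on the independent variables $\xi_1,\ldots,\xi_T$. Up to a factor of at most one, the amplitude of a wrong answer is a vector-valued polynomial, of degree at most one in each $\xi_j$, whose coefficients do not depend on $m$. It vanishes when every $\xi_j=1$. Expanding in the variables $\xi_j-1$ shows that its mean squared norm is $O(\nu)$. Thus a wrong answer has probability $O(1/m)$.

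Fix $m_0$ so that, for all $m\geq m_0$, the abort probability is at most some $a\leq1/4$ and the energies are at most $(1-a)(E_i+\delta)$. Repeat the protocol after each abort. Attempt $j=0,\ldots,j_*$ uses $m_02^{j_*-j}$ modes per probe, where $j_*$ is the largest integer with $Tm_02^{j_*+1}\leq M$. The energies are at most $E_i+\delta$, and the error is at most
\begin{equation}
\sum_{j=0}^{j_*}4^{-j}\,O(2^{j-j_*})+4^{-j_*-1}=O(1/M).
\end{equation}

We apply this to three points of Theorem~\ref{th:two}. The choice $\lambda=1/r$ gives $E_0=E_1=E_*$. Large $\lambda$ gives $E_1$ arbitrarily close to $1/\tau$, with $E_0$ finite. Small $\lambda$ gives $E_0$ arbitrarily close to $(1-\tau)/\tau<1/\tau$, with $E_1$ finite.

Divide the modes into $2k-1$ groups of size $\lfloor M/(2k-1)\rfloor$, each of which can supply one vote. For the first vote, use the test with equal energies. For all later votes, use the test whose energy is at most $1/\tau+\delta$ under the hypothesis that won the first vote. Stop when one hypothesis has $k$ votes. Given the past, each vote is wrong with probability $O(1/M)$, so the final error is $O(M^{-k})$. A more expensive test, or more than $k$ votes, is needed only after a wrong vote. The energy under either hypothesis is therefore at most
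\begin{equation}
E_*+\frac{k-1}{\tau}+k\delta+O(1/M).
\end{equation}
Since $k-1<\tau(E-E_*)$, this is at most $E$ for small $\delta$ and large $M$. Increasing $c'$ covers the remaining values of $M$. \qed

\section{Targets of uncertain amplitude}\label{app:uncertain}

\begin{proof}[Proof of Theorem~\ref{th:uncertain}(a)]
We have $Q_n=\sum_{k\geq0}\binom{n-1+k}{k}Z^{\circ k}$ on the indices $1,\ldots,L$. This matrix is positive definite for $n\geq1$, because the $z_i$ are distinct. With $Q_0\equiv J$, we also have $Q_n\geq Q_{n-1}$ and $C\circ Q_n=Q_{n-1}$. Put $\mu_n\equiv\mathbf{1}^TQ_n^{-1}\mathbf{1}$, so that $1\geq\mu_1\geq\mu_2\geq\cdots$.

Detection is error free exactly when each $A_b-C\circ X_b$ is positive semidefinite and its $(0,j)$ entries vanish for $j\geq1$. Write $X_{n-1}=S^{\circ(n-1)}\circ Y_n$ and $Y_0\equiv J$. The same two conditions then apply to $Y_{n-1}-C\circ Y_n$. Since $C_{0j}=1$, they are equivalent to
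\begin{equation}\label{eq:blocks}
Y_n=\begin{bmatrix}y_n&\mathbf{1}^T\\\mathbf{1}&H_n\end{bmatrix},\qquad y_n\leq y_{n-1},\qquad C\circ H_n\leq H_{n-1}.
\end{equation}
Multiplying the last inequality entrywise by $Q_1$ gives $H_n\leq Q_1\circ H_{n-1}$. By induction, $H_n\leq Q_n$. Positivity of $Y_n$ now implies $y_n\geq\mu_n$. As $s_0=1$, we conclude that $E_0\geq\sum_{n\geq1}y_n\geq\sum_{n\geq1}\mu_n$.

For the reverse inequality, let $s\equiv\max_{i\geq1}s_i<1$, and fix $\gamma\in(s^2,1)$. The matrix $S^{\circ n}\circ Q_n$ tends to the identity, because $s_is_j<|1-\bar z_iz_j|$ for $i\neq j$. Hence $\mu_n=(1+o(1))\sum_{i\geq1}s_i^{2n}$. For every sufficiently large $n_0$, we therefore have $\mu_n\leq\gamma\mu_{n-1}$ whenever $n>n_0$. Take
\begin{equation}
\gamma_n\equiv\gamma^{\max\{n-n_0,0\}},\qquad H_n\equiv\gamma_nQ_n,\qquad y_n\equiv\mu_n/\gamma_n .
\end{equation}
Then $Y_n\geq0$ and \eqref{eq:blocks} holds. For $i\geq1$, the energy $E_i=s_i^{-2}\sum_{n\geq1}\gamma_n$ is finite. Finally, $E_0=\sum_{n=1}^{n_0}\mu_n+O(s^{2n_0})$, which tends to \eqref{eq:bergman} as $n_0\to\infty$.
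\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uncertain}(b)]
Dilate the protocol as in Appendix~\ref{app:converse}, now for an arbitrary amplitude $z$ in the unit disc, and take the final measurement to be projective. By \eqref{eq:dilation}, the loss of $l$ photons acts on the signal as $(1-|z|^2)^{l/2}$ times
\begin{equation}
\sum_{n\geq l}\binom nl^{1/2}z^{n-l}|n-l\rangle\langle n| .
\end{equation}
This operator has norm at most $(1-|z|^2)^{-l/2}$ and is holomorphic in $z$. Consider the component of the final state in which the answer is ``absent'' and $b$ photons have been lost. It is a finite sum of products of such operators and fixed operators, applied to a fixed vector. It thus has the form $(1-|z|^2)^{b/2}\varphi_b(z)$, with $\varphi_b$ holomorphic. Since $\Vert\varphi_b\Vert^2$ is subharmonic,
\begin{equation}
\bar\beta=\sum_b(1-\tau)^b\int_0^{2\pi}\frac{d\phi}{2\pi}\,\big\Vert\varphi_b(\sqrt\tau e^{i\phi})\big\Vert^2\geq\sum_b(1-\tau)^b\,\Vert\varphi_b(0)\Vert^2 .
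\end{equation}
At $z=0$, every transmitted photon is lost. Hence $\sum_b\Vert\varphi_b(0)\Vert^2=1-\varepsilon$ and $\sum_bb\,\Vert\varphi_b(0)\Vert^2\leq E_0$. Jensen's inequality gives \eqref{eq:phase}.

Now let $n\equiv E_0/(1-\varepsilon)$ be an integer. With probability $\varepsilon$, answer ``present'' without transmitting. Otherwise, apply $n$ probes from Lemma~\ref{lem:probe} to qubits in the state $|1\rangle$, and answer ``absent'' only if all of them are lost. The energy is $E_0$. As $m\to\infty$, the false-alarm probability tends to $\varepsilon$, and the miss probability tends to $(1-\varepsilon)(1-\tau)^n$ for every phase.
\end{proof}

\end{document}
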